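# On the Oblivious Transfer Capacity of the Degraded Wiretapped Erasure Channel under Bounded Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider string oblivious transfer (OT) between honest-but-curious Alice and Bob over a binary erasure channel with erasure probability $\epsilon_1$. An eavesdropper Eve sees Bob's output through a second erasure channel with erasure probability $\epsilon_2$. Without collusion the OT capacity is known to be $\min\{\epsilon_1,\epsilon_2(1-\epsilon_1)\}$, but the known protocols leak Bob's choice if Eve tells Alice one bit. We achieve the rate $(1-\epsilon_1)\min\{\epsilon_1,\epsilon_2\}$ over $n$ channel uses while tolerating any conversation in which Eve sends $n^{1-\Omega(1)}$ bits and Alice sends $n^{o(1)}$ bits. For $\epsilon_2\le\epsilon_1$ this rate is the capacity. For all erasure probabilities it is optimal, already against one bit from Eve, among protocols with independent channel inputs, one message from Bob and one reply. For $b$-bit channel symbols we determine the capacity of unrestricted protocols to within one bit.

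## I. Introduction

Secure computation lets users who distrust each other evaluate a function without disclosing anything else about their inputs. For two users it can be built from oblivious transfer (OT) [1], and OT can be built from a noisy channel [2]. In string OT, Bob obtains one of Alice's two strings. His choice stays hidden from her, and the other string stays hidden from him. The best string length per channel use is the OT capacity [3]. Ahlswede and Csiszár [4] found it for the erasure channel.

Mishra, Dey, Prabhakaran and Diggavi [5], [6] added an eavesdropper who receives an erased copy of Bob's output. They placed the capacity between $\min\{\epsilon_1,\frac13\epsilon_2(1-\epsilon_1)\}$ and $\min\{\epsilon_1,\epsilon_2(1-\epsilon_1)\}$. Pei, Kang and Liu [7] later achieved the upper bound.

These protocols protect Bob by keeping two pieces of information apart. Eve can tell that certain indices were received by Bob, and Alice knows which index set belongs to which string. If Eve reports whether she received a random index from these sets, Alice gains a constant amount of information about Bob's choice. One bit of collusion thus defeats the encryption used in [5]–[7].

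We ask how much rate must be given up to repair this. For $\epsilon_2\le\epsilon_1$ the answer is none, even if Eve sends $n^{0.99}$ bits. For $\epsilon_2>\epsilon_1$, among protocols of the two-message form used for this channel in [5]–[7], the first bit lowers the best rate to $\epsilon_1(1-\epsilon_1)$, and the next $n^{0.99}$ bits cost nothing more.

Collusion with bounded communication has been studied for secret sharing [9]. The closest constructions for OT are OT combiners [10] and correlation extractors [11], [12], which also use products of codewords. They withstand a linear amount of leakage at a positive constant rate, but they do not identify the optimal constant. Other borrowed techniques are credited where they are used.

Section II defines the problem and Section III states the results. Section IV gives the protocol and Section V proves the converse.

## II. Problem Statement

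Fix $\epsilon_1,\epsilon_2\in(0,1)$ and an integer $b\ge1$. Alice's channel input $X\in\{0,1\}^b$ reaches Bob as $Y=X$ with probability $1-\epsilon_1$, and as the erasure $Y=e$ otherwise. Eve's output $Z$ is obtained by erasing $Y$ independently with probability $\epsilon_2$. The channel of [5] is the case $b=1$.

Alice holds $m$-bit strings $K_0,K_1$ and Bob holds a bit $U$. These are uniform and independent. Logarithms are to base 2, and $h$ is the binary entropy function.

**Definition 1.** In an *$(n,m)$-protocol*, Alice uses the channel $n$ times. Alice and Bob may use private randomness, and may exchange finitely many public messages before, between and after the channel uses. The protocol is *two-message* if $X_1,\dots,X_n$ are independent and the discussion consists of one message from Bob, sent after the last channel use, and one reply from Alice.

Bob's message in a two-message protocol may depend arbitrarily on $U$, on the erasure pattern and on the received symbols.

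Let $\mathbf F$ be the public transcript. The final views are
$$V_A=(K_0,K_1,X^n,\mathbf F),\qquad V_B=(U,Y^n,\mathbf F),\qquad V_E=(Z^n,\mathbf F).$$
Bob computes an estimate $\hat K_U$ from $V_B$.

**Definition 2.** An *$(\ell_A,\ell_E)$-collusion* is a communication protocol between Alice, with input $V_A$, and Eve, with input $V_E$. On every path of its protocol tree, Alice sends at most $\ell_A$ bits and Eve at most $\ell_E$ bits. It may have any number of rounds, depend on $\mathbf F$, and use shared randomness. Its transcript, including that randomness, is denoted by $\tau$.

**Definition 3.** Let $\ell_A,\ell_E$ be integer-valued functions of $n$. A rate $R$ is *achievable* if there are $(n,m)$-protocols with $m/n\to R$ and
$$P[\hat K_U\ne K_U]\to0,\tag{1}$$
$$I(K_{\overline U};V_B)\to0,\tag{2}$$
$$I(K_0,K_1,U;V_E)\to0,\tag{3}$$
$$\sup\ \max\{I(U;V_A,\tau),\,I(U;V_E,\tau)\}\to0,\tag{4}$$
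where the supremum is over $(\ell_A,\ell_E)$-collusions. The *capacity* $C(\ell_A,\ell_E)$ is the supremum of achievable rates. Restricting to two-message protocols defines $C_{\rm two}(\ell_A,\ell_E)$.

The case $\ell_A=\ell_E=0$ is the problem of [5]. Collusion between Bob and Eve needs no separate condition, since Bob can simulate $Z^n$. As $U$ is a uniform bit, $I(U;V)\to0$ if and only if the laws of $V$ given $U=0$ and given $U=1$ have vanishing total variation distance.

## III. Summary of Results

Put
$$R^*=b\,(1-\epsilon_1)\min\{\epsilon_1,\epsilon_2\}.$$

**Theorem 1.** *Suppose that $\ell_E\ge1$ and*
$$\ell_E\,(\ell_A+\log n)^a=o(n)\quad\text{for every constant }a.\tag{5}$$
*Then:*

1. $C_{\rm two}(\ell_A,\ell_E)=R^*$.
2. $C(\ell_A,\ell_E)=R^*$ *if $\epsilon_2\le\epsilon_1$.*
3. $R^*\le C(\ell_A,\ell_E)\le R^*+h(\epsilon_1)$.

Condition (5) covers a single bit from Eve. It also covers $(\ell_A,\ell_E)=(n^{o(1)},n^{1-\Omega(1)})$, and polylogarithmic $\ell_A$ with $\ell_E=n/(\log n)^{\omega(1)}$.

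**Theorem 2.** *Let $\theta\in[0,1]$ and $\ell_E\ge\lfloor\theta n\rfloor+1$. Put*
$$r_\theta=\epsilon_1-\epsilon_1^2\left(1-\theta+\frac{\theta}{\epsilon_1+\epsilon_2(1-\epsilon_1)}\right).$$
*Then, for every $\ell_A$, $\;C_{\rm two}(\ell_A,\ell_E)\le b\,r_\theta$ and $C(\ell_A,\ell_E)\le b\,r_\theta+h(\epsilon_1)$.*

As observed in [5], an OT protocol run with $U=0$ yields a secret key. Its rate is therefore at most the secret key capacity $b\epsilon_2(1-\epsilon_1)$ [8]. This bound and Theorem 2 with $r_0=\epsilon_1(1-\epsilon_1)$ give all the upper bounds in Theorem 1.

For $\theta>0$ we have $r_\theta<r_0$. So when $\epsilon_2\ge\epsilon_1$, part 1 of Theorem 1 cannot be extended to any linear $\ell_E$.

For an example, take $b=1$, $\epsilon_1=0.5$ and $\epsilon_2=0.9$. Without collusion, [5] achieves $0.15$ and [7] achieves the capacity $0.45$. Under the hypotheses of Theorem 1, the best two-message rate is $0.25$.

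When $\epsilon_2>\epsilon_1$, we do not determine whether unrestricted protocols can exceed $R^*$. Part 3 is informative for large $b$, but gives no new upper bound for $b=1$.

## IV. Achievability of Theorem 1

We describe the idea first. Bob groups the channel uses into *cells*. Each cell is either wholly received (*good*) or wholly erased (*bad*). He arranges the cells in $N\times N$ arrays, with a fraction $\epsilon\approx\epsilon_1$ of bad cells. As in [5], he sends the arrangement under a secret key. Because the cells are long, the arrangement takes only $o(n)$ bits to describe.

Let $D$ be the contents of an array, and let $\mathbf A$ be a matrix with about $\epsilon N$ rows and $N$ columns. Alice derives one key from $\mathbf AD$ and the other from $D\mathbf A^T$, and she tells Bob $\mathbf AD\mathbf A^T$.

A random set of about $\epsilon N$ columns of $\mathbf A$ will have rank about $\epsilon N$. We also need a distribution on special sets of the same density whose rank is only about $\epsilon^2N$. If $U=0$, Bob places the bad cells of each array column on an independent special set. The bad cells of each row then form a random set.

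Per array entry, his uncertainty is now $\epsilon^2$ about $\mathbf AD$ and $\epsilon$ about $D\mathbf A^T$. Alice's message removes $\epsilon^2$ from both, which leaves $0$ and $\epsilon(1-\epsilon)$. If $U=1$, he exchanges the roles of rows and columns. Special sets look random on any small set of positions, and this is what defeats a collusion.

The following lemma, proved in Appendix B, supplies the matrix. For $B\subseteq[N]$, let $\operatorname{rk}(B)$ be the rank of the columns of $\mathbf A$ indexed by $B$.

**Lemma 1.** *Let $\epsilon\in(0,1)$ be a dyadic rational and let $0<\delta<\epsilon$. There is an integer $d$ such that the following holds for every sufficiently large power of two $q$, with $N=q^d$. There are a $\rho N\times N$ matrix $\mathbf A$ over $\mathbb F_q$ of full row rank, with $\epsilon-\delta\le\rho\le\epsilon$, and a distribution $\mathcal W$ on subsets of $[N]$, such that:*

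- *(a) $\operatorname{rk}(B)\ge\rho|B|$ for every $B$.*
- *(b) The membership indicators of $B\sim\mathcal W$ are $q$-wise independent $\mathrm{Ber}(\epsilon)$ variables, and always $\operatorname{rk}(B)+\operatorname{rk}(B^c)\le(\rho+\delta)N$.*
- *(c) If the indicators of $B$ are i.i.d. $\mathrm{Ber}(\epsilon)$, then $\mathbb E\operatorname{rk}(B)\ge(\rho-\delta)N$.*

**Parameters.** Let $\kappa=30/(\epsilon_2\min\{\epsilon_1,1-\epsilon_1\})$. Fix a sufficiently small $\delta>0$ and a dyadic $\epsilon$ with $|\epsilon-\epsilon_1|\le\delta$. Apply Lemma 1 with $q$ the least power of two that is at least $\ell_A+\log^2n$. Set
$$w=\lceil\log^2n\rceil\log q,\qquad J=\left\lfloor\frac{(1-\kappa\delta)n}{wN^2}\right\rfloor,\qquad L=JN^2+\lceil\delta JN^2\rceil,$$
$$\nu=bwJN^2,\qquad m=\big\lfloor\big((1-\epsilon)\min\{\epsilon,\epsilon_2\}-20\delta\big)\nu\big\rfloor .$$
There are $L$ cells of $w$ channel uses each, and $J$ arrays which together hold $\nu$ bits. By (5), $w$ and $N$ are $n^{o(1)}$. Hence $J=n^{1-o(1)}$ and $\nu/n\to b(1-\kappa\delta)$. Also $L\log L=o(n)$.

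**Protocol 1.**

**Alice** sends i.i.d. uniform symbols $X^n$.

**Bob** takes $J$ arrays of $N\times N$ *slots*. A *line* is an array column if $U=0$, and an array row if $U=1$.

1. In each line he independently marks a set of slots drawn from $\mathcal W$ as bad. The other slots are good.
2. He draws a uniform injection $\sigma$ from the slots to $[L]$. Cell $\sigma(s)$ takes the status of slot $s$. Each remaining *spare* cell is bad independently with probability $\epsilon$.
3. He chooses disjoint ordered lists of indices $G,I_1,\dots,I_L$, uniformly subject to the following. The list $G$ has $\lceil20\delta n/\epsilon_2\rceil$ unerased indices. The list $I_i$ has $w$ indices, all erased if cell $i$ is bad and all unerased otherwise. If this is impossible, he aborts.
4. He draws independent uniform invertible binary $bw\times bw$ matrices $T_1,\dots,T_L$. He also draws independent uniform binary matrices $\Lambda,\Theta,\Phi_0,\Phi_1,\Psi_0,\Psi_1$. Each $\Phi_u$ has $\lceil6\delta\nu\rceil$ rows and each $\Psi_u$ has $m$ rows. The other dimensions are determined by their use below.
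5. He computes $(S_\sigma,S_*)=\Lambda X^n|_G$, where $S_\sigma$ has $\lceil L\log L\rceil$ bits and $S_*$ has $\lceil16\delta\nu\rceil$ bits. He publishes the lists, the matrices and $\sigma\oplus S_\sigma$.

**Alice** recovers $\sigma$. For each cell $i$ that is not spare, she reads $T_iX^n|_{I_i}$ as a vector over $\mathbb F_q$ and places it in slot $\sigma^{-1}(i)$. This gives arrays $D_1,\dots,D_J$ with vector entries. She computes
$$Q_0=(\mathbf AD_j)_{j\le J},\qquad Q_1=(D_j\mathbf A^T)_{j\le J},\qquad Q_*=(\mathbf AD_j\mathbf A^T)_{j\le J}.$$
Reading these as bit strings, she publishes
$$(Q_*,\Phi_0Q_0,\Phi_1Q_1)\oplus\Theta S_*,\qquad K_0\oplus\Psi_0Q_0,\qquad K_1\oplus\Psi_1Q_1 .$$

**Bob** removes $\Theta S_*$. He solves for $Q_U$ using his good cells, $Q_*$ and $\Phi_UQ_U$, and recovers $K_U$.

The mask $\Theta S_*$ uses a short key to make a nearly uniform message uniform, as in entropically secure encryption [13].

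**Lemma 2.** *Under the hypotheses of Theorem 1, Protocol 1 satisfies (1)–(4).*

The protocol is two-message, and its limiting rate tends to $R^*$ as $\delta\to0$. So Lemma 2 gives the lower bounds in Theorem 1. Its proof, in Appendix A, runs as follows.

- Conditions (1) and (2) follow from the rank count above.
- For the secrecy of $K_U$ from Eve, the matrices $T_i$ put the symbols she missed in general position. Their entropy then survives in $Q_U$, up to a fraction $\rho$ of each good cell.
- For (4), we replace the special sets by random sets one line at a time. Detecting a replacement is a communication problem in which only Alice knows where the line is and only Eve knows which cells are bad.

## V. Proof of Theorem 2

Write $P_u$ for probability given $U=u$. Let $W$ be Eve's erasure pattern on the first $\lfloor\theta n\rfloor$ indices. Let $W_{-i}$ be $W$ with coordinate $i$ removed, if it is present.

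**What the collusion forces.** For any $i$, Eve can send $W_{-i}$ and $1[Z_i=e]$. The second channel's noise at $i$ is independent of $(V_A,Y^n,W_{-i})$, so
$$P_u(v,w_{-i},Z_i\ne e)=(1-\epsilon_2)\,P_u(v,w_{-i},Y_i\ne e).$$
By (4), the laws of $(V_A,W_{-i},1[Y_i=e])$ under $P_0$ and $P_1$ are therefore close, uniformly in $i$. Coordinate $i$ of $W$, if present, is generated from $1[Y_i=e]$ by independent noise. Hence there is $\eta_n\to0$ such that, for all $i$,
$$\text{the laws of }(V_A,W,1[Y_i=e])\text{ under }P_0,P_1\text{ are within }\eta_n\text{ in }\ell_1.\tag{6}$$

Let $\alpha_i=\mathbb E[P(Y_i=e\mid W)^2]$. This equals $\epsilon_1^2/(\epsilon_1+\epsilon_2(1-\epsilon_1))$ for $i\le\theta n$, and $\epsilon_1^2$ otherwise. Thus $\alpha_i\le\epsilon_1$ and $\frac1n\sum_i(\epsilon_1-\alpha_i)\to r_\theta$.

**A second output.** Work under $P_0$. Using fresh randomness, draw $\tilde Y^n$ from $P_1(Y^n=\cdot\mid V_A,W)$. Set $\tilde Y^n=X^n$ if this conditional law is undefined.

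By (6), the law of $(V_A,\tilde Y^n)$ is within $\eta_n$ of the law of $(V_A,Y^n)$ under $P_1$. So Bob's decoder recovers $K_1$ from $(\tilde Y^n,\mathbf F)$ with vanishing error. By (2) and degradedness, $H(K_1\mid Y^n,W,\mathbf F)=m-o(1)$. Fano's inequality gives
$$(1-o(1))\,m\le I(K_1;\tilde Y^n\mid Y^n,W,\mathbf F)+O(1).\tag{7}$$

**Unrestricted protocols.** Both outputs agree with $X^n$ wherever they are unerased. The mutual information in (7) is thus at most
$$H(\tilde Y^n\mid Y^n)\le\sum_i\Big(h\big(P[\tilde Y_i=e]\big)+b\,P[Y_i=e,\tilde Y_i\ne e]\Big).$$
Here $|P[\tilde Y_i=e]-\epsilon_1|\le\eta_n$. By (6) and Jensen's inequality,
$$P[Y_i=\tilde Y_i=e]=\sum_{v,w}P_0(v,w,Y_i=e)\,P_1(Y_i=e\mid v,w)\ge\alpha_i-\eta_n .$$
This is the overlap count behind the Plotkin bound. It gives $C\le br_\theta+h(\epsilon_1)$.

**Two-message protocols.** The term $h(\epsilon_1)$ appeared because the erasure pattern of $\tilde Y^n$ may itself carry information about $X^n$. We now remove it.

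Let $M$ consist of Bob's message and $W$. Given $(X^n,M)$, the rest of $V_A$ is independent of $(U,Y^n)$. So the law from which $\tilde Y^n$ is drawn depends only on $(X^n,M)$. The mutual information in (7) is therefore at most
$$I(V_A;\tilde Y^n\mid Y^n,M)=I(X^n;\tilde Y^n\mid Y^n,M)\le\sum_i\Big(\epsilon_1H(X_i)-H(X_i\mid X_{-i},Y^n,\tilde Y^n,M)\Big).\tag{8}$$
Here $X_{-i}$ is $X^n$ without $X_i$, and we used $H(X^n\mid Y^n,M)=H(X^n\mid Y^n)=\epsilon_1\sum_iH(X_i)$.

Fix $i$ with $H(X_i)>0$, and let $\pi$ be the law of $X_i$ on its support. For each value $z$ of $(X_{-i},M)$, put
$$\beta_u(z)=P_u(z,Y_i=e),\qquad g_x(z)=P_1(z\mid X_i=x).$$
If $y$ is an output sequence with $y_i=e$, then $P_u(z,y\mid X_i=x)$ does not depend on $x$. It follows that $g_x(z)\ge\beta_1(z)$. It also follows that, for $y_i=\tilde y_i=e$ and $\beta_1(z)>0$,
$$P(X_i=x,z,y,\tilde y)=P_0(z,y)\,P_1(z,\tilde y)\,\frac{\pi(x)}{g_x(z)}.$$
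Keep only these terms in the conditional entropy, and apply Lemma 4 of Appendix B. This gives
$$H(X_i\mid X_{-i},Y^n,\tilde Y^n,M)\ge H(X_i)\sum_{z:\,\beta_1(z)>0}\frac{\beta_0(z)\beta_1(z)}{\bar g(z)},$$
where $\bar g$ is a convex combination of the $g_x$ with weights that depend only on $\pi$.

Since $\beta_1\le\bar g$, (6) lets us replace $\beta_0$ by $\beta_1$ in the sum at a cost of at most $\eta_n$. Now group the values $z$ by the value $w$ of $W$. Within a group, $\bar g$ sums to $P(W=w)$ and $\beta_1$ sums to $P(W=w,Y_i=e)$. The Cauchy–Schwarz inequality in each group gives $\sum_z\beta_1(z)^2/\bar g(z)\ge\alpha_i$.

Therefore (8) is at most $b\sum_i(\epsilon_1-\alpha_i+\eta_n)$, and $C_{\rm two}\le br_\theta$. ∎

## Appendix A: Proof of Lemma 2

Call a probability *negligible* if it is $n^{-\omega(1)}$. Dimensions in this appendix are over $\mathbb F_2$. We use the following standard fact. On a fixed space of dimension $a'$, a uniform binary matrix with $a$ rows fails to be injective with probability at most $2^{a'-a}$. It fails to be onto with probability at most $2^{a-a'}$.

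The *configuration* consists of $U$, both erasure patterns and all of Bob's random choices. It is independent of $(X^n,K_0,K_1)$. In steps 1–4 we discard a set of configurations of negligible probability. By symmetry, we take $U=0$ in these steps.

**1) Ranks.** The statuses in different arrays are independent. By Hoeffding's inequality, we may assume that the fraction of bad slots and the fraction of bad spare cells are both within $\delta$ of $\epsilon$.

By the choice of $\kappa$, Bob then needs fewer than $(\epsilon_1-\delta)n$ erased indices and fewer than $(1-\epsilon_1-\delta)n$ unerased ones. So he aborts with negligible probability.

Let $\mathcal E$ be the space of array contents supported on bad slots. Regard $Q_0,Q_1,Q_*$ as linear maps, and let $a_0,a_1,a_*$ be their ranks on $\mathcal E$.

By Lemma 1(a) and (b), the bad set $B$ of a column satisfies $\rho|B|\le\operatorname{rk}(B)\le\rho|B|+\delta N$. Hence
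$$(\rho\epsilon-\delta)\nu\le a_0\le(\rho\epsilon+2\delta)\nu.\tag{9}$$
The statuses within each row are i.i.d. $\mathrm{Ber}(\epsilon)$. By Lemma 1(c) and Hoeffding's inequality over the arrays, we may assume that
$$a_1\ge(\rho-2\delta)\nu,\qquad a_*\ge(\rho^2-2\delta)\nu.\tag{10}$$
The second bound follows from the first, because $Q_*$ is obtained from $Q_1$ by a map whose kernel has dimension $(\rho-\rho^2)\nu$.

**2) Condition (1).** The value $Q_*$ is a linear function of $Q_0$. Given the good cells and $Q_*$, the possible values of $Q_0$ therefore form a coset of a space of dimension $a_0-a_*\le5\delta\nu$. Except with negligible probability, $\Phi_0$ is injective on this space. Bob then finds $Q_0$ and $K_0$.

**3) Condition (2).** Condition on the configuration and on $(Y^n,Q_0,\Phi_1Q_1)$. Then $Q_1$ is uniform on a coset of a space of dimension at least
$$a_1-a_0-\lceil6\delta\nu\rceil\ge(\epsilon(1-\epsilon)-11\delta)\nu-1\ge m+\delta\nu .$$
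This space is determined by the configuration and does not involve $\Psi_1$. So, outside a negligible set of configurations, $\Psi_1Q_1$ is uniform under this conditioning.

The conditioned variables, together with $K_0$, determine all of $V_B$ except $K_1\oplus\Psi_1Q_1$. Hence $I(K_{\overline U};V_B)$ is at most $m$ times a negligible probability.

**4) Secrecy of the strings from Eve.** Put $w'=\lfloor(\min\{\rho,\epsilon_2\}-\delta)w\rfloor$. Since $w\ge\log^2n$, we may assume that Eve misses at least $w'$ symbols of every good cell. Reveal to her the configuration and all of $Y^n$, except for the first $w'$ symbols she missed in each good cell of the arrays.

After $T_i$ is applied, her uncertainty in such a cell is a uniformly random subspace of dimension $bw'$. These subspaces are independent. Let $\mathcal V$ be their direct sum. Then
$$\dim\mathcal V\ge\big((1-\epsilon)\min\{\rho,\epsilon_2\}-3\delta\big)\nu .$$

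We claim that $Q_0$ is nearly injective on $\mathcal V$. Fix a set of $j$ good slots. By Lemma 1(a), at most $2^{bw(1-\rho)j}$ elements of $\ker Q_0$ have exactly this support. Each lies in $\mathcal V$ with probability at most $2^{-b(w-w')j}\le2^{-bw(1-\rho)j}$. Summing over supports gives
$$\mathbb E\,|\mathcal V\cap\ker Q_0|\le2^{JN^2}=2^{o(\nu)}.$$
By Markov's inequality, we may assume that $\dim(\mathcal V\cap\ker Q_0)\le\delta\nu$.

By Lemma 1(b), the spaces $Q_0(\mathcal E)$ and $Q_0(\mathcal V)$ intersect in dimension at most $\delta\nu$. Therefore
$$\dim Q_0(\mathcal E\oplus\mathcal V)\ge a_0+\dim\mathcal V-2\delta\nu .$$

Now also reveal $(Q_*,\Phi_0Q_0,\Phi_1Q_1)$. This imposes at most $(\rho^2+12\delta)\nu+2$ linear constraints. By (9) and $\epsilon-\delta\le\rho\le\epsilon$, the value $Q_0$ remains uniform on a coset of dimension at least
$$\big((1-\epsilon)\min\{\epsilon,\epsilon_2\}-19\delta\big)\nu-2\ge m+\delta\nu-2 .$$
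So, outside a negligible set of configurations, $\Psi_0Q_0$ is uniform given everything revealed. By step 3, $\Psi_1Q_1$ is uniform given all of this and $\Psi_0Q_0$.

Thus $I(K_0,K_1;V_E\mid U)\to0$. Condition (3) will follow from (4).

**5) Condition (4).** We first modify the experiment on a negligible event. Whenever Bob would abort, he instead chooses uniformly random disjoint lists. His erasure pattern on these lists is then overwritten by the one that step 3 of the protocol requires.

By symmetry under permutations of $[n]$, the lists are now uniform and independent of $\sigma$ and the statuses. Bob's erasures at unlisted indices are drawn from a fixed law given the lists and the cell statuses. The bit $U$ affects $(V_A,V_E)$ only through the joint law of $\sigma$ and the cell statuses.

Fix the value of $U$. In *hybrid $j$*, for $0\le j\le JN$, the first $j$ lines are drawn from $\mathcal W$, and all other statuses are i.i.d. $\mathrm{Ber}(\epsilon)$. Hybrid $JN$ is the modified experiment. Hybrid $0$ is the same for both values of $U$. The proof of (10), or its transpose, applies in every hybrid.

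We compare hybrids $j-1$ and $j$. Let $\mathcal P$ consist of the spare cells and the cells of line $j$, numbered in increasing order. Define:

- $\iota:[N]\to\mathcal P$, the restriction of $\sigma$ to line $j$;
- $c$, the statuses of the cells in $\mathcal P$;
- $\Xi$, consisting of $K_0$, $K_1$, the symbols in $G$ that Eve misses, and the symbols in bad cells outside $\mathcal P$;
- $\Gamma$, consisting of the lists, the matrices, the second channel's noise, $\sigma$ outside line $j$, the statuses outside $\mathcal P$, and all symbols of $X^n$ not in $\Xi$.

With this numbering of $\mathcal P$, the variable $\Gamma$ is independent of $(\iota,c)$. It has the same law in both hybrids. Given $(\Gamma,\iota,c)$, the vector $\Xi$ is uniform.

Let $\mathbf C$ consist of $\sigma\oplus S_\sigma$ and Alice's whole message. Then
$$\mathbf C=\Delta\,\Xi\oplus v,$$
where the linear map $\Delta$ is determined by $\Gamma$, and the vector $v$ by $(\Gamma,\iota)$. Except with negligible probability, $\Delta$ is onto, for the following reasons.

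- Eve misses at least $18\delta n$ symbols of $G$, and $\Lambda$ maps these onto all values of $(S_\sigma,S_*)$.
- By (10), $Q_*$ has rank at least $(\rho^2-2\delta)\nu-bwN$ on the bad cells outside $\mathcal P$. The image of these cells in the space of triples $(Q_*,\Phi_0Q_0,\Phi_1Q_1)$ thus has codimension at most $15\delta\nu$. The $\lceil16\delta\nu\rceil$ columns of $\Theta$ span the quotient.
- The strings $K_0,K_1$ make the last two components of $\mathbf C$ arbitrary.

Fix a $\Gamma$ for which $\Delta$ is onto. Then $\mathbf C$ is uniform and independent of $(\iota,c)$, so we may treat $(\Gamma,\mathbf C)$ as shared randomness.

A player who holds $\iota$ can sample $\Xi$ uniformly subject to $\Delta\Xi=\mathbf C\oplus v$, and so obtain $V_A$. A player who holds $c$ can sample the erasures at unlisted indices, and so obtain $V_E$. These samples have the correct joint law. Any collusion is thereby simulated by a protocol on inputs $(\iota,c)$ with the same communication. Once all coins are fixed, $V_A$ is a function of $\iota$.

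We have $|\mathcal P|=\Omega(n/w)$ and $w\le q^2$. By (5), Lemma 3 below applies for large $n$, even with $\ell_E+1$ in place of $\ell_E$. So the laws of $(V_A,\tau)$ in adjacent hybrids differ by at most $2^{\ell_A-q}\le2^{-\log^2n}$, plus a negligible term. This holds uniformly over $j$ and over collusions.

Summing over the $2JN\le2n$ steps shows that the laws of $(V_A,\tau)$ for $U=0$ and $U=1$ are at negligible distance. The same holds for $(V_E,\tau)$, since Eve can send her best guess of $U$ as one extra bit. This proves (4). ∎

## Appendix B: Auxiliary Lemmas

**Proof of Lemma 1.** Write $\epsilon=|\Omega|/2^t$ with $\Omega\subset\mathbb F_2^t$. Let $\mathrm{RM}(s)$ be the Reed–Muller code of polynomial functions $\mathbb F_q^d\to\mathbb F_q$ of degree at most $s$. Counting monomials gives
$$\dim\mathrm{RM}(s)=N\,P[\xi_1+\dots+\xi_d\le s],$$
where the $\xi_i$ are i.i.d. uniform on $\{0,\dots,q-1\}$.

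Each $\xi_i$ has standard deviation at least $q/4$ and lies within $q/2$ of its mean. By the Berry–Esseen theorem, an interval of length $tq$ contains the sum with probability $O(t/\sqrt d)$, uniformly in $q$. Choose $d$ so that
$$\dim\mathrm{RM}(s+tq)-\dim\mathrm{RM}(s)\le\delta N\quad\text{for all }s\text{ and }q.\tag{11}$$
Let $s$ be the largest integer with $\dim\mathrm{RM}(s)\le\epsilon N$. Let $\mathbf A$ be a generator matrix of this code, with columns indexed by $\mathbb F_q^d$. By (11), $\epsilon-\delta\le\rho\le\epsilon$. The function $\operatorname{rk}$ is invariant under invertible affine maps of $\mathbb F_q^d$.

*(a)* Take a set of $\rho N$ independent columns. Its translates are also independent, and on average they meet $B$ in $\rho|B|$ points.

*(b)* For each $a\in\mathbb F_q^d$, draw an independent uniform function $f_a:\mathbb F_q\to\mathbb F_2^t$. Let $\mathcal W$ be the law of
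$$B=\{x:f(x)\in\Omega\},\qquad f(x)=\sum_af_a(a\cdot x).$$
Let $x_1,\dots,x_j$ be distinct, with $j\le q$. By a union bound, some $a$ has $a\cdot x_1\ne a\cdot x_i$ for all $i>1$. The term $f_a(a\cdot x_1)$ makes $f(x_1)$ uniform and independent of $f(x_2),\dots,f(x_j)$. Induction on $j$ gives $q$-wise independence.

The rank bound is a dimension argument in the style of Smolensky [14]. Each coordinate of $f_a$ takes values in $\mathbb F_2\subset\mathbb F_q$ and is a polynomial of degree less than $q$. The indicator of $\Omega$ is a polynomial of degree at most $t$ over $\mathbb F_2$. So $1_B$ has degree at most $tq$.

The space $1_B\,\mathrm{RM}(s)\oplus1_{B^c}\,\mathrm{RM}(s)$ therefore lies in $\mathrm{RM}(s+tq)$. Its dimension is $\operatorname{rk}(B)+\operatorname{rk}(B^c)$, and (11) gives the claim.

*(c)* We use the argument of Kudekar et al. [15]. Let $\psi(p)$ be the probability that column $0$ is not spanned by a random subset of the other columns, each taken independently with probability $p$. By translation invariance, the expected rank of a $p$-random set has derivative $N\psi(p)$. In particular, $\int_0^1\psi=\rho$.

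Friedgut and Kalai [16] proved the following for an increasing event on $k$ i.i.d. bits that is invariant under a transitive group. Its probability rises from $\eta$ to $1-\eta$ within an interval of $p$ of length $O(\log(1/\eta)/\log k)$.

The spanning event is invariant under $GL_d(\mathbb F_q)$, which is transitive on the nonzero points. Taking $\eta=\delta/2$ gives $\int_0^1\min\{\psi,1-\psi\}\le\delta$ for large $q$.

Now $\int_\rho^1\psi=\int_0^\rho(1-\psi)$. Since $\psi$ is nonincreasing, one of these two integrands equals $\min\{\psi,1-\psi\}$ throughout its interval. Both integrals are therefore at most $\delta$. Hence $\int_0^\epsilon\psi\ge\int_0^\rho\psi\ge\rho-\delta$. ∎

The next lemma adapts the Fourier method used for hidden matching problems [17], [18].

**Lemma 3.** *Let $\mathcal W$ be a $q$-wise independent $\mathrm{Ber}(\epsilon)$ law on $\{0,1\}^N$, and put $\lambda=\min\{\epsilon,1-\epsilon\}$. Let $k\ge4N^2(\ell_E+3)/\lambda^2$. Alice holds a uniform injection $\iota:[N]\to[k]$, and Eve holds $c\in\{0,1\}^k$. Given $\iota$, the law of $c$ is one of the following:*

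- *$\mu=\mathrm{Ber}(\epsilon)^k$;*
- *$\mu_\iota$, under which $c\circ\iota\sim\mathcal W$ and the other bits are independent $\mathrm{Ber}(\epsilon)$.*

*Let $\tau$ be the transcript of a deterministic protocol in which Alice sends at most $\ell_A$ bits and Eve at most $\ell_E$ bits. Then the two laws of $(\iota,\tau)$ are at total variation distance at most $2^{\ell_A-q}$.*

*Proof.* Let $\chi_S$ be the orthonormal Fourier characters for $\mathrm{Ber}(\epsilon)$ bits. The density $\varphi$ of $\mathcal W$ with respect to $\mathrm{Ber}(\epsilon)^N$ has coefficients $\hat\varphi(S)=\mathbb E_{\mathcal W}\chi_S$. These vanish for $1\le|S|\le q$, and they always satisfy $|\hat\varphi(S)|\le\lambda^{-|S|/2}$. For $\mathcal B\subseteq\{0,1\}^k$,
$$\mu_\iota(\mathcal B)-\mu(\mathcal B)=\sum_{|S|>q}\hat\varphi(S)\,\widehat{1_{\mathcal B}}(\iota(S)).$$

Put $r=\ell_E+3$. Hypercontractivity [19, Ch. 10] gives $\|f\|_r\le(r/\lambda)^{j/2}\|f\|_2$ for every $f$ of degree at most $j$. Let $f_j$ be the degree-$j$ part of $1_{\mathcal B}$. Hölder's inequality applied to $\|f_j\|_2^2=\langle1_{\mathcal B},f_j\rangle$ then yields
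$$\|f_j\|_2\le\mu(\mathcal B)^{1-1/r}(r/\lambda)^{j/2}.$$
The set $\iota(S)$ is uniform among the sets of its size, and $\binom Nj\binom kj^{-1/2}\le(N^2/k)^{j/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\iota|\mu_\iota(\mathcal B)-\mu(\mathcal B)|\le\mu(\mathcal B)^{1-1/r}\sum_{j>q}\Big(\frac{rN^2}{\lambda^2k}\Big)^{j/2}\le2^{-q}\mu(\mathcal B)^{1-1/r}.$$

Each transcript corresponds to a rectangle $\mathcal A_\tau\times\mathcal B_\tau$ of inputs. The distance in question is at most $\frac12\sum_\tau\mathbb E_\iota|\mu_\iota(\mathcal B_\tau)-\mu(\mathcal B_\tau)|$.

Fix Alice's bits, padded to length $\ell_A$. At most $2^{\ell_E}$ transcripts are consistent with them, and their sets $\mathcal B_\tau$ are disjoint. By concavity, these transcripts satisfy $\sum_\tau\mu(\mathcal B_\tau)^{1-1/r}\le2^{\ell_E/r}\le2$. Summing over the $2^{\ell_A}$ strings of Alice finishes the proof. ∎

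For a vector $u$ with positive entries, let $\tilde H(u)=\sum_xu_x\log\big(\sum_{x'}u_{x'}/u_x\big)$. This is the total mass of $u$ times the entropy of its normalization.

**Lemma 4.** *Let $\pi$ be a positive probability vector with at least two entries, and let $g_x>0$ for all $x$. Then*
$$\tilde H\Big(\big(\pi(x)/g_x\big)_x\Big)\ge\frac{H(\pi)}{\bar g},\qquad\text{where }\ \bar g=\sum_x\frac{\pi(x)\log(1/\pi(x))}{H(\pi)}\,g_x .$$

*Proof.* Put $u_x=\pi(x)/g_x$ and $v_x=\sum_{x'\ne x}u_{x'}$. Then
$$\tilde H(u)\ln2=\sum_x\int_0^1\Big(\frac1{v_x}+\frac t{u_x}\Big)^{-1}dt .$$
As a function of $g$, the term $1/u_x$ is linear. The term $1/v_x$ is a multiple of a weighted harmonic mean, so it is concave. The reciprocal of a positive concave function is convex. Hence $\tilde H(u)$ is convex in $g$.

At the point $(\bar g,\dots,\bar g)$, its value is $H(\pi)/\bar g$ and its partial derivatives are $-\pi(x)\log(1/\pi(x))/\bar g^2$. By the choice of $\bar g$, the tangent plane at this point takes the value $H(\pi)/\bar g$ at $g$. ∎
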